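# Acceleration under Eigenvalue Control: The Complexity of Safeguarded Variable-Metric Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safeguarded quasi-Newton methods confine the eigenvalues of the inverse Hessian approximation to an interval. We ask how fast the best method that obeys such a safeguard can be. Let $\chi$ be the ratio of the endpoints of the interval, and let the objective be smooth and strongly convex with condition number $\kappa$. With a constant step size, the optimal complexity is $\Theta((\kappa/\chi+\sqrt\kappa)\ln(1/\epsilon))$, and we find the leading constant when $\chi\ll\sqrt\kappa$. With variable step sizes, every $\chi>1$ allows Nesterov's complexity up to a factor $O_\chi(3^{\log^*\kappa})$, where $\log^*$ is the iterated logarithm. Thus a method can be accelerated even if each of its steps must lie within one degree of the negative gradient. For $\chi>3+2\sqrt2$, the iterated logarithm disappears. All the matrices we use are rank-one modifications of the identity.

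## 1 Introduction and related work

In this paper, we study what a bound on the eigenvalues of the metric costs an optimization method. We consider the problem $\min_{x\in\mathbb R^n}f(x)$ and iterations of the form

$$
x_{k+1}=x_k-\alpha_kH_kg_k,\qquad g_k=\nabla f(x_k),\qquad \lambda_{\min}I\preceq H_k\preceq\lambda_{\max}I, \tag{1}
$$

where $\alpha_k>0$ and $H_k$ is symmetric. We write $\chi=\lambda_{\max}/\lambda_{\min}$.

Such bounds underlie the analysis of stochastic quasi-Newton methods [19], and of recent safeguarded versions of L-BFGS [7]. Lotfi, Bonniot de Ruisselet, Orban and Lodi [10] turn them into user parameters. Their method VARCHEN discards curvature pairs whenever its eigenvalue estimates leave $[\lambda_{\min},\lambda_{\max}]$. Their first-order method ARIG steps along a gradient estimate with relative error at most $\omega$. When $\omega=(\chi-1)/(\chi+1)$, the two conditions permit the same cone of directions.

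Once the limits are a design choice, it is natural to ask what they exclude. *How fast is the best method of the form (1), and how wide must the interval be for acceleration to remain possible?*

Existing analyses treat the worst choice of $H_k$. For strongly convex $f$ with condition number $\kappa$, de Klerk, Glineur and Taylor [3] and Uschmajew and Vandereycken [17] obtain rates that correspond to $O(\chi\kappa\ln(1/\epsilon))$ iterations. Vasin and Gasnikov [18] show that adversarial relative errors obstruct the accelerated rate. Methods that learn a preconditioner [5] compete with the best fixed one. That benchmark gives no worst-case gain, because the Hessian may equal $\mu I$ at one point and $LI$ at another.

The best method has been studied intensively for $\chi=1$, which is gradient descent. Chebyshev step sizes give the dependence $\sqrt\kappa$ on quadratics [21]. On general strongly convex functions, the silver schedule of Altschuler and Parrilo [1] gives about $\kappa^{0.7864}$. Ma and Chen [11] showed that predetermined schedules cannot be fully accelerated, and the silver exponent is now known to be optimal for them [6, 9, 20]. Adaptive step sizes can beat the silver rate [22], but we know of no scalar rule that reaches the exponent $1/2$. Nesterov's method [14] reaches it, but its steps need not even be descent directions. We are not aware of earlier work on the optimal complexity of (1) for $1<\chi<\infty$.

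#### Notation

The norm $\|\cdot\|$ is Euclidean, and $t_+=\max(t,0)$. The iterated logarithm $\log^*t$ is the number of times $\ln$ must be applied to $t$ to obtain a value at most $1$. For example, $\log^*t\le4$ for all $t\le10^{10^6}$. The letter $C$ denotes an absolute constant, and $C_\chi$ a constant that depends only on $\chi$. Both may change from line to line.

### 1.1 Framework and definitions

The first assumption holds throughout, and the second where stated.

**Assumption 1.** The function $f$ is convex, has an $L$-Lipschitz gradient, and attains its minimum $f^*$ at a point $x^*$.

**Assumption 2.** The function $f$ is $\mu$-strongly convex, and $\kappa=L/\mu\ge16$.

After rescaling $\alpha_k$, we may take $\lambda_{\min}=1$ and $\lambda_{\max}=\chi>1$. A *$\chi$-controlled method* is a deterministic rule that selects $\alpha_k$ and $H_k$ in (1). It knows $L$, $\mu$, the tolerance, and the iterates and gradients so far. It evaluates gradients only at its iterates, cannot reject a step, and returns its last iterate. It may stop if a gradient vanishes.

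For $0<\epsilon\le1/\kappa$, let $N_{\rm var}(\kappa,\chi,\epsilon)$ be the least number of iterations within which some $\chi$-controlled method guarantees

$$\|x_k-x^*\|\le\epsilon\|x_0-x^*\|$$

for all $n$, all $x_0$ and all $f$ satisfying both assumptions. Define $N_{\rm const}$ in the same way, with $\alpha_k=\alpha$ fixed in advance. The lower bound for arbitrary deterministic first-order methods in unrestricted dimension [4, 13] gives

$$N_{\rm const}\ge N_{\rm var}=\Omega\big(\sqrt\kappa\,\ln(1/\epsilon)\big). \tag{2}$$

Define $\theta\in(0,\pi/2)$ by

$$\sin\theta=\omega:=\frac{\chi-1}{\chi+1}.$$

At a point with gradient $g\ne0$, we call a step $s\ne0$ *admissible* if its angle with $-g$ is at most $\theta$. The following equivalence is essentially known; compare [17].

**Lemma 1.1.** *A step is admissible if and only if it equals $-\alpha Hg$ with $\alpha>0$ and $I\preceq H\preceq\chi I$. One can take $H-I$ to have rank at most one.*

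### 1.2 Contributions and organization

The answer depends on whether the step size may vary.

| Step size | Eigenvalue ratio | Iterations divided by $\ln(1/\epsilon)$ |
|---|---|---|
| constant | any $\chi>1$ | $\Theta(\kappa/\chi+\sqrt\kappa)$ |
| variable | any $\chi>1$ | $\Omega(\sqrt\kappa)$ and $O_\chi(3^{\log^*\kappa}\sqrt\kappa)$ |
| variable | $\chi>3+2\sqrt2$ | $\Theta_\chi(\sqrt\kappa)$ |

Section 2 treats constant step sizes, which are used in the VARCHEN experiments of [10]. Section 3 treats variable step sizes, and also covers convex functions that are not strongly convex. Section 4 discusses limitations and open questions. The proofs are in Appendix A.

## 2 Eigenvalue control with a constant step size

### 2.1 Formulation of a rank-one metric method

Our method keeps a momentum vector and moves along it only as far as the upper eigenvalue limit permits. Adaptive restart [16] discards the momentum when it disagrees with the gradient. We keep it instead, and vary the weight with which each gradient enters it.

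Choose $\alpha\in(0,2/L)$ and $\delta\in(0,1/2]$, and set

$$
\Lambda=\alpha\chi,\qquad \Gamma=\Lambda-\alpha,\qquad \beta=\alpha\Big(1-\frac{L\alpha}2\Big),
$$

$$
A=\frac{5\Lambda^2}{\delta\beta},\qquad \tau=\frac{\Lambda}{\delta A}=\frac{\beta}{5\Lambda}\le\frac15,\qquad M=\frac1{2\mu}+A.
$$

> **Algorithm 1: Rank-one metric method**
>
> Set $v_0=0$ and $\phi_0=0$. For $k=0,1,\dots$:
>
> 1. Set $b_k=\delta(A\phi_k-\alpha)$ and define $w(\xi)=v_k+(b_k+\xi)g_k$.
> 2. If some $\xi\in[0,(1-\delta)\Gamma]$ satisfies $\tau\|w(\xi)\|^2\le\Gamma g_k^\top w(\xi)$, let $\xi_k$ be the smallest one, and set $w_k=w(\xi_k)$ and $t_k=\tau$.
> 3. Otherwise, set $\xi_k=(1-\delta)\Gamma$, $w_k=w(\xi_k)$ and $t_k=\Gamma(g_k^\top w_k)_+/\|w_k\|^2$.
> 4. Set $x_{k+1}=x_k-\alpha g_k-t_kw_k$.
> 5. Set $q_k=\alpha+b_k+\xi_k$ and $\rho_k=q_k/(M+q_k)$.
> 6. Set $v_{k+1}=(1-t_k-\rho_k)w_k$ and $\phi_{k+1}=t_k/(1-t_k-\rho_k)$.

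Step 2 is a scalar quadratic inequality, so an iteration costs $O(n)$ operations. Every iteration either gives the current gradient the full extra weight $(1-\delta)\Gamma$, or takes the full momentum step $\tau w_k$. In the second case, the next gradient receives a large weight through $\phi_{k+1}$.

### 2.2 Convergence and complexity analysis

**Theorem 2.1.** *Under Assumptions 1 and 2, Algorithm 1 is a $\chi$-controlled method with constant step size $\alpha$. For $k\ge1$,*

$$
\|x_k-x^*\|\le\sqrt{2(1+AL)}\;e^{-(k-1)/N_0}\,\|x_0-x^*\|,
\qquad
N_0=\frac1{1-\delta}\Big(\frac1{\mu\Lambda}+\frac{10\Lambda}{\delta\beta}+6\Big).
$$

With suitable parameters, this rate is optimal.

**Theorem 2.2.** *With absolute implied constants,*

$$N_{\rm const}(\kappa,\chi,\epsilon)=\Theta\Big(\Big(\frac\kappa\chi+\sqrt\kappa\Big)\ln\frac1\epsilon\Big).$$

*If $\chi^2\le\kappa/8$, then more precisely*

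$$
\Big(1-\frac\chi\kappa\Big)\frac{\kappa}{2\chi}\ln\frac1\epsilon
\;\le\; N_{\rm const}\;\le\;
\Big(1+C\big(\chi^2/\kappa\big)^{1/3}\Big)\frac\kappa{2\chi}\ln\frac\kappa\epsilon .
$$

A ratio $\chi$ of order at least $\sqrt\kappa$ is therefore necessary and sufficient for full acceleration with a constant step size.

The leading constant has a simple meaning. On a known quadratic, the best preconditioner with eigenvalue ratio $\chi$ reduces the condition number to $\kappa/\chi$. Gradient descent then needs about $(\kappa/2\chi)\ln(1/\epsilon)$ iterations. For $\chi\ll\sqrt\kappa$, Algorithm 1 asymptotically attains this count on every smooth strongly convex function, using gradients alone.

## 3 Eigenvalue control with variable step sizes

We now let $\alpha_k$ vary, and allow $\chi$ to be arbitrarily close to $1$. By Lemma 1.1, it suffices to construct admissible steps.

### 3.1 Formulation of a nested tacking method

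In this subsection we scale $f$ so that $L=1$. An accelerated method asks for the gradient at an extrapolated point $y$, which usually cannot be reached by an admissible step. We approach it in a zigzag, as a boat tacks against the wind.

Let $\nu=\sin(\theta/2)$. We say that $x$ is *settled for $y$* if

$$\nabla f(x)^\top(y-x)\ge\nu\,\|\nabla f(x)\|\,\|y-x\|. \tag{3}$$

In particular, every point is settled for itself.

**Lemma 3.1.** *If $x$ is not settled for $y$, one can compute from $x$, $y$ and $\nabla f(x)$ an admissible step $s$ such that*

$$\|x+s-y\|\le\sqrt{1-\nu^2}\,\|x-y\|.$$

We call this step a *tack toward $y$*. Repeated tacks either approach $y$ geometrically or reach a settled point. The gradient at a settled point serves an accelerated method as well as the gradient at $y$ does.

Tacking to high accuracy before every accelerated iteration costs a logarithmic factor. We reduce this cost by nesting accelerated methods, so that long moves are rare. The following definition describes one level.

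An *$(h,\sigma,T)$-routine* starts at the current iterate $x$ and receives a point $y$ for which $x$ is settled. It takes at most $T$ admissible steps, ends at a point $u$, and returns a vector $G$ such that

$$
f(u)+h\|G\|^2+\sigma\big(\|u-x\|^2+\|\nabla f(x)\|^2\big)\le f(w)+G^\top(y-w)
\quad\text{for all }w\in\mathbb R^n. \tag{4}
$$

Without the $\sigma$ term, (4) is the usual guarantee of an inexact proximal step of length $2h$ from $y$. The $\sigma$ term controls how far the routine travels.

A gradient step is a $(\frac14,\frac18,1)$-routine. Indeed, let $G=\nabla f(x)$ and $u=x-G$, with no step taken if $G=0$. Smoothness, convexity and (3) give

$$f(u)+\tfrac12\|G\|^2\le f(x)\le f(w)+G^\top(x-w)\le f(w)+G^\top(y-w).$$

Algorithm 2 builds a stronger routine from a given $(h,\sigma,T)$-routine $\mathcal P$. Its outer loop is Nesterov's scheme with inexact proximal steps, as in Monteiro and Svaiter [12] and Catalyst [8]. Replacing an exact extrapolation by a sign condition on the gradient is also used in accelerated methods with line search [15]. The new ingredients are the tacks and the nesting that makes them cheap.

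For an integer $m\ge8$, set

$$
h'=\frac{m^2h}8,\qquad \sigma'=\frac{\sigma\nu^2}{5120\,h'^3},\qquad r=\Big\lceil\nu^{-2}\ln\frac1{\sigma'}\Big\rceil, \tag{5}
$$

and let $a_i=(2i-1)h/4$ and $A_i=i^2h/4$.

> **Algorithm 2: One level of the nested tacking method**
>
> The current iterate $x$ has gradient $g$ and is settled for $y$.
>
> 1. If $g^\top(y-x)\ge2h'\|g\|^2$, return $u=x$ and $G=g$.
> 2. Set $u_0=x$ and $z_0=y$. For $i=1,\dots,m$:
>    - Set $y_i=(A_{i-1}u_{i-1}+a_iz_{i-1})/A_i$.
>    - From $u_{i-1}$, tack toward $y_i$ until the iterate is settled for $y_i$ or $r$ tacks have been made. Call the resulting iterate $p_i$.
>    - Set $\hat y_i=y_i$ if $p_i$ is settled for $y_i$, and $\hat y_i=p_i$ otherwise.
>    - Run $\mathcal P$ from $p_i$ with the point $\hat y_i$, to obtain $u_i$ and $G_i$.
>    - Set $z_i=z_{i-1}-a_iG_i$.
> 3. Return $u=u_m$ and $G=(y-z_m)/A_m$.

**Lemma 3.2.** *If $h\ge\frac14$ and $0<\sigma\le\frac18$, then Algorithm 2 is an $(h',\sigma',m(T+r))$-routine.*

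### 3.2 Convergence and complexity analysis

The number of tacks in (5) grows only logarithmically with $m$. Each level can therefore be exponentially longer than the level below it, which leads to our main result.

**Theorem 3.3.** *Let Assumption 1 hold, and let $\chi>1$ and $\bar h\ge1$. There is a $\chi$-controlled method that stops after at most*

$$C\,\omega^{-2}\ln(2/\omega)\;3^{\log^*\bar h}\,\sqrt{\bar h}$$

*iterations at a point $u$ with $f(u)-f^*\le L\|x_0-x^*\|^2/(4\bar h)$. Consequently,*

$$N_{\rm var}(\kappa,\chi,\epsilon)\le C\,\omega^{-2}\ln(2/\omega)\;3^{\log^*\kappa}\,\sqrt\kappa\,\ln\frac1\epsilon .$$

The method uses no function values and stores $O(1+\log^*\bar h)$ vectors. On convex functions, its error after a prescribed number $k$ of iterations is $k^{-2+o(1)}$ for every fixed $\chi>1$. The optimal rate for predetermined scalar steps is about $k^{-1.2716}$ [1, 6].

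The ratio $\chi$ may even tend to $1$. For $\chi=1+1/\ln\kappa$, the dependence on $\kappa$ is still $\sqrt\kappa$ up to logarithmic factors.

### 3.3 Exact simulation of first-order methods

When $\chi>3+2\sqrt2\approx5.83$, we have $\theta>\pi/4$. A different construction then reaches prescribed points exactly, at constant amortized cost.

**Theorem 3.4.** *Let Assumptions 1 and 2 hold, and let $\chi>3+2\sqrt2$. Suppose that a ball containing $x_0$ and $x^*$ is known. Let $y_1,\dots,y_N$ be points of that ball, each revealed when the previous one has been reached. There is a $\chi$-controlled method that, within $C_\chi(N+\ln\kappa)$ iterations, either visits all these points in order or stops at $x^*$. Consequently,*

$$N_{\rm var}(\kappa,\chi,\epsilon)=\Theta_\chi\big(\sqrt\kappa\,\ln(1/\epsilon)\big).$$

## 4 Conclusions and future work

Eigenvalue limits restrict the attainable rate mainly through their interaction with the step size. With a constant step size, the best possible gain over gradient descent is of order $\min(\chi,\sqrt\kappa)$. With variable step sizes, any interval of positive length already allows the optimal exponent $1/2$.

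These results concern convex objectives and exact gradients. Our matrices need not satisfy a secant equation, so we obtain no new rate for VARCHEN itself. Our steps are descent directions, but they may be long enough to increase $f$, and we make no claim about practical performance.

We leave three questions open. We do not know whether the factor $3^{\log^*\kappa}$ can be removed for $1<\chi\le3+2\sqrt2$. We have not determined the optimal dependence on $\omega$. Finally, the optimal complexity is unknown when every step must also pass a sufficient decrease test, as in ARIG.

## Appendix A Proofs

### Proof of Lemma 1.1

If $d=Hg$ with $I\preceq H\preceq\chi I$, then

$$\Big\|d-\frac{\chi+1}2g\Big\|\le\frac{\chi-1}2\|g\|.$$

Conversely, if $d$ lies in this ball, then $q=d-g$ satisfies $\|q\|^2\le(\chi-1)q^\top g$. Take $H=I+qq^\top/(q^\top g)$, or $H=I$ if $q=0$. Then $Hg=d$ and $I\preceq H\preceq\chi I$. The positive multiples of points of the ball are exactly the nonzero vectors whose angle with $g$ is at most $\arcsin\omega$. ∎

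### Proof of Theorem 2.1

**The method is well defined and controlled.** In step 3 we have $w_k\ne0$, since otherwise the test in step 2 would hold. Steps 2 and 3 give $0\le t_k\le\tau$ and

$$t_k\|w_k\|^2\le\Gamma(g_k^\top w_k)_+,\qquad\text{with equality if }\xi_k>0. \tag{6}$$

In step 2, the equality follows from continuity and the minimality of $\xi_k$.

If $t_kw_k=0$, take $H_k=I$. Otherwise $g_k^\top w_k>0$, and we take

$$H_k=I+\frac{t_k\,w_kw_k^\top}{\alpha\,g_k^\top w_k}.$$

Then $x_{k+1}=x_k-\alpha H_kg_k$, and (6) gives $I\preceq H_k\preceq\chi I$. It also gives $t_k\|w_k\|\le\Gamma\|g_k\|$.

Suppose that $0\le\phi_k\le2\tau$. Then $|b_k|\le2\Lambda$ and

$$q_k=(1-\delta)\alpha+\delta A\phi_k+\xi_k\in(0,3\Lambda]. \tag{7}$$

Hence $\rho_k\le3\Lambda/A=3\delta\tau\le3/10$, so that $t_k+\rho_k\le1/2$ and $t_k\le\phi_{k+1}\le2\tau$. By induction, these bounds hold for all $k$.

**A potential function.** Translate so that $x^*=0$ and $f^*=0$. Put $u_k=x_k-\alpha g_k$, $u_{-1}=x_0$ and $z_k=x_k-v_k$. Steps 4 and 6 give $u_{k-1}=x_k+\phi_kv_k$. With $c=(1-\delta)/\delta$, define

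$$E_k=\tfrac12\|z_k\|^2+\tfrac c2\|v_k\|^2+Af(u_{k-1}).$$

We drop the index $k$. Let $\tilde z=u-w=z-qg$ and

$$\tilde E=\tfrac12\|\tilde z\|^2+\tfrac c2(1-t)^2\|w\|^2+Af(u).$$

We have

$$
\begin{aligned}
\tfrac12\|\tilde z\|^2-\tfrac12\|z\|^2&=-q\,g^\top x+q\,g^\top v+\tfrac12q^2\|g\|^2,\\
\tfrac c2(1-t)^2\|w\|^2-\tfrac c2\|v\|^2&\le c(b+\xi)g^\top v-ct\|w\|^2+\tfrac c2\big((b+\xi)^2+\Gamma^2\big)\|g\|^2,\\
A\big(f(u)-f(u_{k-1})\big)&\le-A\phi\,g^\top v-A\beta\|g\|^2.
\end{aligned}
$$

The last line uses $f(u)\le f(x)-\beta\|g\|^2$ and $f(u_{k-1})\ge f(x)+\phi\,g^\top v$.

In the sum of the three lines, the coefficient of $g^\top v$ is $\alpha+(b+\xi)/\delta-A\phi=\xi/\delta$. By (6) and $0\le\xi/\delta\le c\Gamma$,

$$
\frac\xi\delta\,g^\top v=\frac\xi\delta\,g^\top w-\frac\xi\delta(b+\xi)\|g\|^2\le ct\|w\|^2-\frac\xi\delta(b+\xi)\|g\|^2.
$$

After this substitution the terms in $\|w\|^2$ cancel. Since $c\le1/\delta$, the coefficient of $\|g\|^2$ is at most

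$$
\frac{q^2}2+\frac{b^2-\xi^2+\Gamma^2}{2\delta}-A\beta\le\frac{\Lambda^2}\delta\Big(\frac94+\frac52-5\Big)<0.
$$

Therefore $\tilde E\le E_k-q\,g^\top x$.

Next, $z_{k+1}=(1-\rho)\tilde z+\rho u$ and $0\le1-t-\rho\le(1-\rho)(1-t)$. Convexity of the squared norm gives

$$E_{k+1}\le(1-\rho)\tilde E+\rho\big(\tfrac12\|u\|^2+Af(u)\big).$$

As $\alpha<2/L$, we have $\|u\|^2\le\|x\|^2\le g^\top x/\mu$ and $f(u)\le f(x)\le g^\top x$. The last bracket is thus at most $Mg^\top x$. Since $\rho M=(1-\rho)q$, we conclude that

$$E_{k+1}\le(1-\rho_k)E_k.$$

**The rate.** For each $j$, either $\xi_j=(1-\delta)\Gamma$, or $t_j=\tau$ and hence $\delta A\phi_{j+1}\ge\Lambda$. By (7),

$$
\sum_{j<k}\rho_j\ge\frac{\sum_{j<k}q_j}{M+3\Lambda}\ge\frac{(k-1)(1-\delta)\Lambda}{M+3\Lambda}=\frac{2(k-1)}{N_0}.
$$

The result follows from $E_0\le\frac12(1+AL)\|x_0\|^2$ and

$$\|x_k\|^2\le\frac{\|z_k\|^2}{1-\delta}+\frac{\|v_k\|^2}{\delta}\le4E_k.\qquad∎$$

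### Proof of Theorem 2.2

**Lower bounds.** Let $\chi<\kappa$ and $n=1$. If $\alpha\le2/(L+\mu\chi)$, take $f(x)=\mu x^2/2$. Each step then multiplies $|x|$ by at least $1-\alpha\mu\chi$. Otherwise take $f(x)=Lx^2/2$, for which each step multiplies $|x|$ by at least $\alpha L-1$.

In both cases the factor is at least $(\kappa-\chi)/(\kappa+\chi)$. Since $\ln\frac{\kappa+\chi}{\kappa-\chi}\le\frac{2\chi}{\kappa-\chi}$,

$$N_{\rm const}\ge\frac{\kappa-\chi}{2\chi}\ln\frac1\epsilon.$$

Together with (2), this proves both lower bounds.

**Upper bounds.** Apply Theorem 2.1 with $\chi'=\min(\chi,\sqrt\kappa)$ in place of $\chi$, with $\alpha=1/L$ and $\delta=1/2$. Then $AL\le20\kappa$ and $N_0=2(\kappa/\chi'+40\chi'+6)$. Since $\epsilon\le1/\kappa$, the first upper bound follows.

For the second, take $\delta=(\chi^2/\kappa)^{1/3}\le1/2$ and $\alpha=2(1-\delta)/L$. Then $\beta=\alpha\delta$ and $AL\le5\kappa$, so $\sqrt{2(1+AL)}\le\kappa$. As $\chi/\delta^2=\delta\kappa/\chi\ge4$,

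$$
N_0+2=\frac1{1-\delta}\Big(\frac{\kappa}{2(1-\delta)\chi}+\frac{10\chi}{\delta^2}+6\Big)+2\le(1+C\delta)\frac\kappa{2\chi}.
$$

It suffices to take $1+\lceil N_0\ln(\kappa/\epsilon)\rceil$ iterations. ∎

### Proof of Lemma 3.1

Since (3) fails, $g=\nabla f(x)$ and $y-x$ are nonzero, and the angle $\varphi$ between $-g$ and $y-x$ is less than $\pi/2+\theta/2$. Rotate $-g/\|g\|$ toward $y-x$ through the angle $\min(\varphi,\theta)$. The resulting unit vector $d$ makes an angle $\psi<\pi/2-\theta/2$ with $y-x$.

The step $s=(d^\top(y-x))\,d$ is therefore admissible, and

$$\|x+s-y\|=\sin\psi\,\|x-y\|\le\cos(\theta/2)\,\|x-y\|.\qquad∎$$

### Proof of Lemma 3.2

The bound on the number of steps is immediate. Each call to $\mathcal P$ is valid, because $p_i$ is settled for $\hat y_i$.

If step 1 returns, convexity gives $f(x)+2h'\|g\|^2\le f(w)+g^\top(y-w)$. This implies (4), since $\sigma'\le h'$. Otherwise $g\ne0$, and (3) gives

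$$\|x-y\|\le\frac{2h'}\nu\|g\|. \tag{8}$$

Define

$$
D_i=\|u_i-z_i\|,\qquad e_i=\|u_i-p_i\|^2+\|\nabla f(p_i)\|^2,\qquad Q=\sum_{i=1}^m\big(\|a_iG_i\|^2+e_i\big).
$$

Since $y_1=y$ and $x$ is settled for $y$, we have $p_1=x$. Thus $\|g\|^2\le Q$.

**Distances.** Tacks do not increase the distance to $y_i$, and $y_i$ lies on the segment $[u_{i-1},z_{i-1}]$. Hence

$$\|p_i-z_{i-1}\|\le\|u_{i-1}-y_i\|+\|y_i-z_{i-1}\|=D_{i-1},$$

and so $D_i\le D_{i-1}+\|u_i-p_i\|+\|a_iG_i\|$.

Let $K=4h'/\nu$. From $m\ge8$ and $h'\ge m^2/32$, we get $\sqrt{2m}\le2h'$ and $m\le10h'$. By (8) and the Cauchy–Schwarz inequality,

$$
S:=\|x-y\|+\sum_{i=1}^m\big(\|u_i-p_i\|+\|a_iG_i\|\big)\le\Big(\frac{2h'}\nu+\sqrt{2m}\Big)\sqrt Q\le K\sqrt Q .
$$

We have $D_i\le S$ for all $i$, and $\|u_m-x\|\le D_m+\|z_m-y\|+\|y-x\|\le2S$. Therefore

$$D_i^2\le K^2Q,\qquad\|u_m-x\|^2+\|g\|^2\le5K^2Q. \tag{9}$$

Let $\eta=(1-\nu^2)^{r/2}$. By (5), $\eta^2\le\sigma'=\sigma/(320h'K^2)$. Either $\hat y_i=y_i$, or $r$ tacks were made. In both cases, Lemma 3.1 gives

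$$A_i\|\hat y_i-y_i\|\le\eta A_i\|u_{i-1}-y_i\|=\eta a_iD_{i-1}. \tag{10}$$

**Potential.** Fix $w$, and let

$$E_i=A_i\big(f(u_i)-f(w)\big)+\tfrac12\|z_i-w\|^2.$$

Apply (4) to the $i$th call twice: at the test point $u_{i-1}$ with weight $A_{i-1}$, and at $w$ with weight $a_i$. Since $A_i=A_{i-1}+a_i$, the sum is

$$
A_i\big(f(u_i)+h\|G_i\|^2+\sigma e_i\big)\le A_{i-1}f(u_{i-1})+a_if(w)+a_iG_i^\top(z_{i-1}-w)+A_iG_i^\top(\hat y_i-y_i).
$$

Moreover,

$$a_iG_i^\top(z_{i-1}-w)=\tfrac12\|z_{i-1}-w\|^2-\tfrac12\|z_i-w\|^2+\tfrac12\|a_iG_i\|^2.$$

Using $A_ih\ge a_i^2$, $A_i\ge1/16$ and (10), we obtain

$$
\begin{aligned}
E_i-E_{i-1}&\le-\tfrac12\|a_iG_i\|^2-\tfrac\sigma{16}e_i+\eta\|a_iG_i\|D_{i-1}\\
&\le-\tfrac14\|a_iG_i\|^2-\tfrac\sigma{16}e_i+\eta^2D_{i-1}^2 .
\end{aligned}
$$

Sum over $i$. By (9) and $\eta^2mK^2\le\sigma m/(320h')\le\sigma/32$,

$$E_m-E_0\le-\frac\sigma{16}Q+\eta^2mK^2Q\le-\frac\sigma{32}Q.$$

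On the other hand, $A_m=2h'$ and $z_m=y-A_mG$, so

$$E_m-E_0=2h'\big(f(u)-f(w)-G^\top(y-w)+h'\|G\|^2\big).$$

Divide by $2h'$. By (9), $\sigma Q/(64h')\ge\sigma'(\|u-x\|^2+\|g\|^2)$. This proves (4) with parameters $h'$ and $\sigma'$. ∎

### Proof of Theorem 3.3

Scale $f$ so that $L=1$, and start from the gradient step, $(h_0,\sigma_0,T_0)=(\frac14,\frac18,1)$. While $h_j<\bar h$, apply Lemma 3.2 with the smallest integer $m_j\ge8$ such that

$$\frac{m_j^2h_j}8\ge\ell_j:=\min\big(\bar h,\,e^{\sqrt{h_j}}\big).$$

Let $r_j$ be the corresponding value of $r$ in (5). Since $(9/8)^2<2$,

$$\max(8h_j,\ell_j)\le h_{j+1}\le\max(8h_j,2\ell_j). \tag{11}$$

Let $J$ be the first index with $h_J\ge\bar h$. Then $h_J\le8\bar h$.

**Number of levels.** Put $\zeta_j=\sqrt{h_j}/4$. As $h_3\ge128$, we have $\zeta_j\ge2$ for $j\ge3$. For $3\le j\le J-2$, we have $h_{j+1}<\bar h$, so (11) gives $h_{j+1}\ge e^{\sqrt{h_j}}$. Hence $\zeta_{j+1}\ge e^{2\zeta_j}/4\ge e^{\zeta_j}$. It follows that $J\le\log^*\bar h+4$.

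**Number of steps.** By (11), $\ln h_{i+1}\le C\sqrt{h_i}$ and $\sum_{i\le j}\sqrt{h_i}\le2\sqrt{h_j}$. Thus

$$
\ln\frac1{\sigma_{j+1}}=\ln8+\sum_{i=0}^j\ln\frac{5120\,h_{i+1}^3}{\nu^2}\le C\ln(2/\nu)\sqrt{h_j}.
$$

Since $\nu\ge\omega/2$, we get $r_j\le B\sqrt{h_j}$ with $B=C\omega^{-2}\ln(2/\omega)$. From $T_{j+1}=m_j(T_j+r_j)$,

$$\frac{T_{j+1}}{\sqrt{h_{j+1}}}\le\sqrt8\,\Big(\frac{T_j}{\sqrt{h_j}}+B\Big).$$

Therefore $T_J\le CB\,8^{J/2}\sqrt{h_J}\le CB\,3^{\log^*\bar h}\sqrt{\bar h}$.

**Accuracy.** Run the last routine with $x=y=x_0$, and take $w=x^*$ in (4). Then

$$f(u)-f^*\le\|G\|\,\|x_0-x^*\|-h_J\|G\|^2\le\frac{\|x_0-x^*\|^2}{4\bar h}.$$

Undoing the scaling proves the first claim. Under Assumption 2, the choice $\bar h=\kappa$ gives $\|u-x^*\|^2\le\frac12\|x_0-x^*\|^2$. Running the method $\lceil2\log_2(1/\epsilon)\rceil$ times in succession proves the second. ∎

### Proof of Theorem 3.4

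Since $\theta>\pi/4$, we have $\gamma:=\sqrt{\tan\theta}>1$. Let $\delta>0$ be a sufficiently small constant that depends only on $\theta$. The constants in $O(\delta)$ below also depend only on $\theta$.

Translate and dilate the variable so that the known ball has center $0$ and radius $\delta^2$. This changes neither $\kappa$ nor admissibility. We stop if a gradient vanishes, so we may write $d(x)=\nabla f(x)/\|\nabla f(x)\|$ at every iterate.

The method stores a unit vector $e$, initially arbitrary, and works in rounds. Each round starts in the closed unit ball and has three stages. Let $y$ be the next point to be visited.

**Stage 1.** Tack toward $a=-\delta e$ until the iterate $p$ is settled for $a$ or satisfies $\|p-a\|\le\delta^2$. By Lemma 3.1, this takes at most $C_\chi$ steps.

Convexity gives $d(p)^\top(p-x^*)\ge0$. If $p$ is settled, it follows that

$$d(p)^\top(a-x^*)\ge\nu\|a-p\|,$$

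and in particular $\|a-p\|\le2\delta/\nu$. In the other case, $d(p)^\top(a-x^*)\ge-\delta^2$. In both cases,

$$\|p\|\le3\delta/\nu<1,\qquad d(p)^\top e\le2\delta.$$

**Stage 2.** The angle between $-d(p)$ and $e$ is at most $\pi/2+\arcsin2\delta$. Rotating $-d(p)$ toward $e$ through at most $\theta$ gives an admissible unit vector $s$ with $e^\top s\ge\sin\theta-O(\delta)$. Step along $s$ to a point $b$ of the unit sphere. Since $\|b-s\|\le2\|p\|$,

$$e^\top(b-x^*)\ge\sin\theta-O(\delta). \tag{12}$$

**Stage 3.** If $y-b$ is admissible at $b$, step to $y$ and leave $e$ unchanged. Otherwise, the round *fails*: stay at $b$ and replace $e$ by $d(b)$. In a failed round, $d(b)^\top(b-y)<\cos\theta\,\|b-y\|$, and hence

$$0<d(b)^\top(b-x^*)\le\cos\theta+O(\delta). \tag{13}$$

**Number of failures.** Let $b$ and $b'$ be the points on the sphere in one failed round and in the next failed round. The second of these rounds uses $e=d(b)$. For small $\delta$, inequality (12) for $b'$ and inequality (13) for $b$ give

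$$\nabla f(b)^\top(b'-x^*)\ge\gamma\,\nabla f(b)^\top(b-x^*).$$

By convexity,

$$
f(b')-f(b)\ge\nabla f(b)^\top(b'-b)\ge(\gamma-1)\nabla f(b)^\top(b-x^*)\ge(\gamma-1)\big(f(b)-f^*\big).
$$

Thus $f(b')-f^*\ge\gamma(f(b)-f^*)$. Points of the unit sphere are at distance between $1/2$ and $3/2$ from $x^*$, so the values of $f-f^*$ there differ by a factor of at most $9\kappa$. The whole run therefore has at most $1+\ln(9\kappa)/\ln\gamma$ failed rounds, and at most $N$ successful ones. This proves the first claim.

**Complexity.** Nesterov's method starts from $\bar x_0=\bar y_0=x_0$ and sets

$$
\bar x_{j+1}=\bar y_j-\frac1L\nabla f(\bar y_j),\qquad
\bar y_{j+1}=\bar x_{j+1}+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(\bar x_{j+1}-\bar x_j).
$$

It satisfies $f(\bar x_j)-f^*\le\frac{L+\mu}2e^{-j/\sqrt\kappa}\|x_0-x^*\|^2$ [2, Theorem 3.18]. Hence

$$\|\bar x_j-x^*\|^2\le(\kappa+1)e^{-j/\sqrt\kappa}\|x_0-x^*\|^2.$$

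Since $\|x_0-x^*\|\le\|g_0\|/\mu$, the points $x^*$, $\bar x_j$ and $\bar y_j$ all lie in the ball of radius $4\sqrt{\kappa+1}\,\|g_0\|/\mu$ about $x_0$. Use the first claim to visit $\bar y_1,\dots,\bar y_{N-1}$ and then $\bar x_N$, where

$$N=\big\lceil\sqrt\kappa\,\ln\big((\kappa+1)/\epsilon^2\big)\big\rceil.$$

As $\epsilon\le1/\kappa$, this takes at most $C_\chi\sqrt\kappa\ln(1/\epsilon)$ iterations. The matching lower bound is (2). ∎
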